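\documentclass[aps,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\im}{\mathrm{i}}
\newcommand{\e}[1]{\mathrm{e}^{#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}

\begin{document}

\title{Learning Gauge and Field Theories\\ Down to Zero Temperature and Zero Lattice Spacing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inferring the couplings of a field theory from its equilibrium states is a basic task in quantum simulation. The general algorithms for Hamiltonian learning assume unconstrained finite-dimensional sites, and their cost is exponential in the inverse temperature. They therefore exclude the Gauss law and the vacuum, and their cost diverges exponentially in the continuum limit. Here, we remove these obstacles for field theories whose kinetic term is taken as the unit of energy. For lattice gauge theories with any compact connected Lie group, we learn all magnetic couplings on $n$ links to accuracy $\epsilon$ from an optimal $O(\epsilon^{-2}\log n)$ copies of \emph{any} stationary state with bounded electric energy per link. The measurements are local and gauge invariant, the cost is polynomial in the coupling strength, and no gap or decay of correlations is assumed. For Yang--Mills theory in $3+1$ dimensions, the number of copies is polylogarithmic in the ultraviolet cutoff, and one copy suffices if the couplings are homogeneous. For $P(\phi)_2$ theory at arbitrary coupling, we learn the renormalized parameters from $O(\epsilon^{-2})$ copies, uniformly in the cutoff and the volume and down to zero temperature. The method is a depth-one form of operator score matching whose curvature comes from the uncertainty principle.
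\end{abstract}

\maketitle

\section{INTRODUCTION}

A quantum simulator of a gauge or field theory is useful only if one can tell which theory it realizes. The available data are often copies of a cold equilibrium state, ideally the vacuum, on a lattice fine enough to approximate the continuum. Recovering the couplings from such data is an instance of Hamiltonian learning~\cite{ott}.

For qubits at a fixed inverse temperature $\beta$, this problem is now well understood. Anshu et al.~\cite{aaks} proved that polynomially many copies of the Gibbs state suffice. Haah et al.~\cite{hkt} found an optimal algorithm at high temperature, and Bakshi et al.~\cite{blmt} achieved polynomial time at every constant temperature. Chen et al.~\cite{can} reached nearly optimal dependence on size and accuracy, and later work extended learning to metastable states~\cite{berg,wyc}. Yang~\cite{yang} recently obtained the sample complexity $\widetilde O(\e{O(\beta)}\epsilon^{-2}\log n)$ on lattices. For general Hamiltonians the exponential in $\beta$ is unavoidable~\cite{hkt}.

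These results do not reach field theory. The sites of a field theory are infinite dimensional, and the Gibbs state of a gauge theory is supported on the Gauss-law subspace. More seriously, the continuum limit is a zero-temperature limit. At a fixed physical temperature and lattice spacing $a$, the value of $\beta$ in lattice units grows like $1/a$. A cost of $\e{\beta}$ is then exponential in the cutoff.

Score matching~\cite{hyv} offers a way to fit a model by comparing forces. Shukla, Jayakumar and Lokhov~\cite{sjl} introduced a quantum version based on the operator score $F-\e{-\beta H}F\e{\beta H}$, expanded in nested commutators. In their numerical experiments the required depth grows in proportion to $\beta$. They leave open a finite-sample analysis, as well as the treatment of gauge theories and continuum fields. Dong and Leng~\cite{dl} analyze a related loss at high temperature.

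A second line of work asks whether a single eigenstate determines the Hamiltonian~\cite{gg}, and solves the linear equations $\av{[H,O]}=0$ or their covariance analog~\cite{qr,cc,bal}. Ott et al.~\cite{ott} have developed Hamiltonian learning protocols for field theories. Equations of this kind remain valid at zero temperature, but their error bounds contain the smallest singular value of a state-dependent matrix. That value can vanish, and it is usually assumed to be large or computed numerically. Similarly, the Hohenberg--Kohn argument~\cite{hk} shows that a ground state determines the potential, but it gives no stability that is uniform in system size.

In this work, we prove the missing bound for field theories. We choose the conjugate momenta as directions and keep only the first commutator of the operator score. The resulting loss is quadratic, and stationarity makes it estimable with no truncation error. Its curvature can be small only if the field is concentrated near the zero set of an analytic function. The uncertainty principle forbids this in every state of bounded kinetic energy. Thermal fluctuations play no role in the argument, so neither low temperature nor a constraint can spoil it.

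We apply this idea to gauge theories with continuous groups, to Yang--Mills theory near the continuum limit, to finite gauge groups, and to scalar fields in $1+1$ dimensions. To our knowledge, no worst-case learning guarantee was previously available for gauge theories, and none that is uniform in the cutoff for an interacting relativistic field theory.

\section{LEARNING PROBLEM AND DEPTH-ONE SCORE MATCHING}

\subsection{Problem formulation}

Let $G$ be a compact connected Lie group with a bi-invariant metric. Each of $n$ links $e$ carries a variable $U_e\in G$. Let $\nabla_e=(X_e^\alpha)_\alpha$ be the derivatives that generate left multiplication of $U_e$ along an orthonormal basis of the Lie algebra. The electric field and the electric energy are
\begin{equation}
E_e^\alpha=-\im X_e^\alpha,\qquad K_e=\tfrac12\sum_\alpha (E_e^\alpha)^2 .
\end{equation}
Write $K_S=\sum_{e\in S}K_e$, and let $K$ be the sum over all links. We consider
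\begin{equation}
H_\theta=K+V_\theta+H_{\rm m},\qquad V_\theta=\sum_i\theta_i h_i(U).
\label{eq:H}
\end{equation}
The true Hamiltonian is $H=H_{\theta^*}$, with $\|\theta^*\|_\infty\le J$ and $J\ge1$. We assume the following.

(A1) Each $h_i$ is a real-analytic real function of a nonempty set $S_i$ of links. Up to relabeling of links, it belongs to a fixed finite list. Each link lies in a bounded number of the sets $S_i$.

(A2) Let $I_e=\{i:e\in S_i\}$. No nontrivial linear combination of the $h_i$ with $i\in I_e$ is independent of $U_e$.

(A3) The matter Hamiltonian $H_{\rm m}$ is known, and may be absent. The matter consists of $O(n)$ fermion modes or spins of bounded dimension. Each term is a smooth function of a bounded number of links, with $C^2$ norm at most $J$, whose values are even Hermitian operators on a bounded number of modes. Each link or mode appears in a bounded number of terms.

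(A4) A compact group $\mathcal G$ of gauge transformations acts on the links by left and right multiplications and on the matter by unitaries. It leaves each term of Eq.~\eqref{eq:H} invariant. The projector onto invariant vectors is $P_{\rm ph}$. The group $\mathcal G$ may be trivial.

This class contains the Kogut--Susskind Hamiltonian~\cite{ks} with position-dependent couplings and improvement terms. A Wilson loop in a nontrivial irreducible representation around a simple closed path has zero Haar average over each of its links, so for such terms (A2) is just linear independence. Rotor models and sigma models on coset spaces are also included.

For $\beta\ge1$, the physical Gibbs state is
\begin{equation}
\rho_\beta=P_{\rm ph}\e{-\beta H}/\Tr(P_{\rm ph}\e{-\beta H}),
\end{equation}
and $\rho_\infty=\lim_{\beta\to\infty}\rho_\beta$ is the vacuum. More generally, a state is \emph{stationary} if it commutes with $H$. The goal is to estimate $\theta^*$ from copies of a stationary state $\rho$, without knowing $\beta$. Constants $C,c>0$ depend only on $G$, the list in (A1), and the bounds in (A1) and (A3). Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$.

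\subsection{Depth-one score matching}

\textbf{The loss.} Up to a factor of $\beta$, the first term in the expansion of the operator score is $[H,F]$~\cite{sjl}. We take $F=E_e^\alpha$ and compare this term for the model and the target:
\begin{align}
\mathcal L_e(\theta)&=\sum_\alpha\av{|[H_\theta,E_e^\alpha]-[H,E_e^\alpha]|^2}_\rho\notag\\
&=(\theta-\theta^*)^{\top}\Gamma^e(\theta-\theta^*),
\end{align}
where
\begin{equation}
\Gamma^e_{ij}=\av{\nabla_eh_i\cdot\nabla_eh_j}_\rho .
\end{equation}
This is the Gram matrix of classical score matching for the distribution of $U$ in $\rho$. It vanishes unless $i,j\in I_e$.

\textbf{Estimability.} The loss depends on the target only through $\Gamma^e\theta^*$ and a constant. The trace integration by parts of Ref.~\cite{sjl} is exact only for the full series. We use a hypervirial identity~\cite{hirsch} in its place. For $i\in I_e$, define
\begin{equation}
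O^e_i=\im[K_e,h_i]=\tfrac12\sum_\alpha\{E_e^\alpha,X_e^\alpha h_i\}.
\end{equation}
This operator is gauge invariant, and
\begin{equation}
-\im[h_j,O^e_i]=\nabla_eh_i\cdot\nabla_eh_j .
\label{eq:carre}
\end{equation}
In an eigenstate, $\av{[H,O_i^e]}=0$ therefore reads
\begin{equation}
(\Gamma^e\theta^*)_i=\av{\im[K+H_{\rm m},O^e_i]}_\rho .
\end{equation}
The operator on the right is known.

\textbf{Bounded observables.} To control the measurement noise, we truncate the test operator and leave the Hamiltonian untouched. Let $N_e=\bigcup_{i\in I_e}S_i$, and let $\Pi_e$ project onto $K_{N_e}\le\Lambda$. Set $\bar O^e_i=\Pi_eO^e_i\Pi_e$ and
\begin{equation}
\mathsf M^e_{ij}=-\im[h_j,\bar O^e_i],\qquad
\mathsf Y^e_i=\im[K+H_{\rm m},\bar O^e_i].
\label{eq:obs}
\end{equation}
These observables are bounded, local and gauge invariant. For every $\Lambda$ and every stationary state, they satisfy the exact equations
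\begin{equation}
\sum_j\av{\mathsf M^e_{ij}}_\rho\,\theta_j^*=\av{\mathsf Y^e_i}_\rho ,\qquad i\in I_e .
\label{eq:exact}
\end{equation}
Only terms $j$ that meet $N_e$ contribute. Matter terms that contain no link, such as masses and contact interactions, drop out and need not be known.

\subsection{Curvature from the uncertainty principle}

The following bound makes these equations well conditioned. It does not mention a Hamiltonian.

\begin{proposition}[Gram bound]\label{prop:gram}
There are constants $r\ge1$ and $c>0$ with the following property. If a state has $\av{K_f}\le\cE$ for all $f\in N_e$, where $\cE\ge1$, then its Gram matrix satisfies
\begin{equation}
(\Gamma^e_{ij})_{i,j\in I_e}\succeq c\,\cE^{-r}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:gram}. A state of energy $\cE$ barely changes under translations of length $c\,\cE^{-1/2}$, and a nonzero analytic force cannot be very small on a whole grid of that spacing. The bound is in the spirit of the Fefferman--Phong uncertainty principle~\cite{feff}. For classical polynomial exponential families, related curvature bounds appear in Ref.~\cite{pabb}.

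\subsection{The algorithm}\label{sec:alg}

Given an energy bound $\cE\ge J$, set $\Lambda=C_0\cE^{2r+2}$ with a large constant $C_0$.

(i) Estimate the expectations of the observables in Eq.~\eqref{eq:obs}. Call the estimates $\hat M^e_{ij}$ and $\hat y^e_i$.

(ii) For each term $i$, choose a link $e\in S_i$. Multiply the equations $\hat M^e\theta=\hat y^e$ by the inverse of the block $(\hat M^e_{jk})_{j,k\in I_e}$, and keep row $i$. These rows form a sparse system $(\mathbf 1+B)\theta=z$.

(iii) Solve this system by iterating $\theta\leftarrow z-B\theta$ from $\theta=0$.

\section{RESULTS}

\subsection{Arbitrary Stationary States}

\begin{theorem}\label{thm:main}
Assume (A1)--(A4). Let $\rho$ be any stationary state with $\av{K_e}_\rho\le\cE$ for all $e$, where $\cE\ge J$. From
\begin{equation}
N=C\,\cE^{6r+4}\,\epsilon^{-2}\log(n/\delta)
\end{equation}
copies, the algorithm returns $\hat\theta$ with $\|\hat\theta-\theta^*\|_\infty\le\epsilon$ with probability at least $1-\delta$. It measures local gauge-invariant observables on single copies and uses $O(nN)$ arithmetic operations.
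\end{theorem}

The proof is in Appendix~\ref{app:main}. The theorem covers individual excited eigenstates, microcanonical ensembles, and sectors with static charges. Its only condition on the state, besides stationarity, is the energy bound. For Gibbs states this bound holds automatically.

We call the model \emph{homogeneous} if it lives on a periodic lattice of fixed dimension, has bounded range, and is invariant, together with $P_{\rm ph}$ and the list of terms, under translations by a fixed unit cell.

\begin{proposition}\label{prop:energy}
Suppose that either (a) there is no matter, or (b) the model is homogeneous and some nonzero physical vector has zero electric energy. Then $\av{K_e}_{\rho_\beta}\le CJ$ for all $e$ and all $\beta\in[1,\infty]$.
\end{proposition}

See Appendix~\ref{app:energy} for the proof. In these cases $\mathrm{poly}(J)\,\epsilon^{-2}\log(n/\delta)$ copies suffice for every $\beta\in[1,\infty]$. This holds in confined and deconfined phases and at critical points.

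\subsection{Yang--Mills Theory and the Continuum Limit}

In a homogeneous model, an average over space can replace the average over copies.

\begin{theorem}[One copy]\label{thm:one}
Let the model be homogeneous and satisfy (A1)--(A4). Let $\beta\in[1,\infty]$, and suppose that $\av{K_e}_{\rho_\beta}\le\cE$ for all $e$, where $\cE\ge J$. Local gauge-invariant measurements on one copy of $\rho_\beta$, inside a cube of $v$ unit cells, give an estimate with
\begin{equation}
\|\hat\theta-\theta^*\|_\infty\le C\,\cE^{3r+2}\,v^{-1/2}
\end{equation}
with probability at least $0.99$.
\end{theorem}

The proof is in Appendix~\ref{app:one}. Without decay of correlations, the individual spatial averages need not concentrate. The residual of Eq.~\eqref{eq:exact} does concentrate, because it is a time derivative and obeys a sum rule. This parallels one-sample estimation by pseudolikelihood in classical spin systems~\cite{chat}.

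Consider now $SU(N_c)$ Yang--Mills theory in three space dimensions,
\begin{equation}
H_{\rm YM}=\frac{g^2}{a}\Big[K-\frac{2}{g^4}\sum_p\mathrm{Re}\,\mathrm{tr}\,U_p+\cdots\Big].
\end{equation}
The dots stand for further Wilson loops of bounded size, with coefficients $O(g^{-4})$. Asymptotic freedom prescribes $g^{-2}=O(\log(1/a))$ as $a\to0$. In the units of Eq.~\eqref{eq:H}, we then have $J=O(\log^2(1/a))$. At physical temperature $T$ we have $\beta=g^2/(aT)$, which exceeds $1$ for small $a$. Theorems~\ref{thm:main} and~\ref{thm:one} and Proposition~\ref{prop:energy} give the following.

\begin{corollary}
Fix a physical volume and a temperature $T\ge0$, and let $a\to0$ with $1\le g^{-2}=O(\log(1/a))$. With probability at least $0.99$:
\begin{enumerate}
\item all loop couplings, which may vary with position, are learned to accuracy $\epsilon$ from $\epsilon^{-2}\,\mathrm{polylog}(1/a)$ copies;
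\item if the couplings are homogeneous, one copy of a cube of physical side $\ell$ determines them to accuracy $(a/\ell)^{3/2}\,\mathrm{polylog}(1/a)$.
\end{enumerate}
\end{corollary}

Thus the error from a single copy of any fixed region tends to zero as the cutoff is removed. The corollary concerns the lattice theories and does not assume that their continuum limit exists. By Proposition~\ref{prop:energy}(b), its second part also holds with dynamical quarks whose hopping terms are known.

\subsection{Finite Gauge Groups and the TFIM}

For a finite group $G$, take $K_e=\mathbf 1-\mathsf A_e$, where $\mathsf A_e$ averages over $U_e$. We keep (A1), (A2) and (A4), with analyticity now vacuous. We use the same algorithm with $O_i^e=\im[K_e,h_i]$ and $\Pi_e=\mathbf 1$.

\begin{theorem}\label{thm:finite}
Let $G$ be finite, and suppose that there is no matter. For every $\beta\in[1,\infty]$, the algorithm learns $\theta^*$ to accuracy $\epsilon$ in $\ell_\infty$, with probability at least $1-\delta$, from $CJ^{C}\epsilon^{-2}\log(n/\delta)$ copies of $\rho_\beta$.
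\end{theorem}

Here the Gram bound comes from positivity of the thermal kernel (Appendix~\ref{app:finite}). For $G=\mathbb Z_2$ we have $K_e=(\mathbf 1-\sigma^x_e)/2$. The theorem therefore covers $\mathbb Z_2$ gauge theory. With trivial $\mathcal G$, it covers the transverse-field Ising model (TFIM) with a uniform transverse field on any known bounded-degree graph. Its Ising couplings and longitudinal fields, of arbitrary signs, can be learned from the ground state in units of the transverse field.

\subsection{$P(\phi)_2$ Theory}\label{sec:phi}

Scalar fields in $1+1$ dimensions pose a different difficulty. Their couplings are of order $a^2$ in lattice units, so estimates at the lattice scale lose powers of $a$.

Let $x\in a\mathbb Z/L\mathbb Z$, where $1/a$ is an integer and $L$ is an even integer. Write $\int f=a\sum_xf(x)$ and $\phi(f)=\int f\phi$, and similarly for $\pi$. With $[\phi_x,\pi_y]=\im\delta_{xy}/a$, consider
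\begin{equation}
H=\int\Big[\frac{\pi^2+(\nabla_a\phi)^2+\phi^2}{2}+\sum_{j=1}^d\frac{\theta_j^*}{j}\wick{\phi^j}\Big].
\label{eq:phi}
\end{equation}
Here $\nabla_a$ is the lattice derivative, $d$ is even, $|\theta_j^*|\le J$, and $\theta_d^*\ge1/J$. The Wick powers are taken with variance $(2\pi)^{-1}\log(1/a)$. The $\theta_j^*$ are thus the renormalized couplings, which are held fixed in the continuum limit~\cite{simon}.

\begin{theorem}\label{thm:phi}
There are $a_0>0$ and $C$, depending only on $d$ and $J$, such that the following holds for all $a\le a_0$, all $L$, and all $\beta\in[1,\infty]$. From $C\epsilon^{-2}\log(1/\delta)$ copies of the Gibbs state of Eq.~\eqref{eq:phi}, measured only in the interval $[0,1]$, one can learn every $\theta_j^*$ to accuracy $\epsilon$ with probability at least $1-\delta$.
\end{theorem}

The estimator solves one $d\times d$ linear system. Fix a smooth nonzero function $\chi\ge0$ supported in $[1/4,3/4]$, and use $\pi(\chi)$ as the direction. Let $\phi_s=\eta_s*\phi$ and $\pi_s=\eta_s*\pi$, where $\eta_s\propto\max(s-|x|,0)$ and $\int\eta_s=1$. The width $s$ is a small constant that does not depend on $a$. Define
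\begin{equation}
\Phi_j=\int\chi\,\wick{\phi^{j-1}},\qquad g_j=\int\chi\,\phi_s^{j-1}.
\end{equation}
Stationarity of $\frac12\{\pi(\chi),g_j\}$ gives
\begin{align}
\sum_k\av{g_j\Phi_k}\,\theta_k^*
={}&\frac{j-1}{4}\int\chi\,\av{\{\pi(\chi),\{\pi_s,\phi_s^{j-2}\}\}}\notag\\
&-\av{g_j\,\phi((1-\Delta_a)\chi)},
\label{eq:phieq}
\end{align}
where $\Delta_a$ is the lattice Laplacian and the first term is absent for $j=1$. Only the test operator is smoothed, so the equation is exact. Appendix~\ref{app:phi} shows that its conditioning and its noise are uniform in $a$, $L$ and $\beta$. No weak-coupling assumption is made.

\subsection{Lower Bounds}

\begin{proposition}\label{prop:lower}
Consider Eq.~\eqref{eq:H} without matter.
\begin{enumerate}
\item Suppose that $m\ge C$ terms have pairwise disjoint supports, and let $\epsilon\le c$. Learning $\theta^*$ to accuracy $\epsilon$ from $\rho_\infty$, with probability $2/3$, requires $c\,\epsilon^{-2}\log m$ copies.
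\item Let $\gamma$ be the spectral gap of $K_e$. Distinguishing the Gibbs states of $K$ and $2K$ at the same $\beta\ge1$, with probability $2/3$, requires $c\,\e{\gamma\beta}/n$ copies.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:lower}. The first part shows that Theorem~\ref{thm:main} is optimal in $n$ and $\epsilon$. The second shows that the unit of energy cannot be learned at a cost that stays bounded as $\beta\to\infty$. For pure gauge theories, the exponential cost of low temperature is therefore confined to this one number.

\section{DISCUSSION}

We have shown that the couplings of gauge and field theories can be learned from their stationary states, including the vacuum, by solving local linear equations. Once the kinetic term is known, depth one of the operator score is enough at every temperature. The curvature of the loss is supplied by quantum fluctuations of the field, which persist at zero temperature and under the Gauss law.

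Several questions remain. We assume that the couplings of matter to the links are known. Learning them at zero temperature needs a further hypothesis, since an empty fermion band reveals nothing about its hopping amplitudes. The exponent $r$ comes from a compactness argument, and we have not optimized the powers of $\cE$. Finally, our proof of Theorem~\ref{thm:phi} uses Wick powers at a sharp time. In $2+1$ dimensions the variance of the smeared $\wick{\phi^3}$ diverges with the cutoff, so $\phi^4$ theory there would need a different test operator.

\onecolumngrid
\appendix

\section{The Gram bound}\label{app:gram}

We first state the form of the uncertainty principle that is used here and in Appendix~\ref{app:phi}.

\begin{lemma}\label{lem:cover}
Let $\varphi^1_t,\dots,\varphi^m_t$ be measure-preserving flows on a configuration space, and let $A_1,\dots,A_m$ be their self-adjoint generators on $L^2$. Let $\sigma$ be a state with $\av{A_l^2}_\sigma\le\cE$ for all $l$. Let $r\ge1$ be an integer and $0<t\le[2mr(r+1)\sqrt{\cE}]^{-1}$. If a function $F$ satisfies
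\begin{equation}
\max_{l\le m,\ 0\le k\le r}|F(\varphi^l_{kt}q)|\ge b\qquad\text{for every configuration }q,
\end{equation}
then $\av{|F|^2}_\sigma\ge b^2/[2m(r+1)]$.
\end{lemma}

\begin{proof}
Purifications of $\sigma$ and of $\e{\im uA_l}\sigma\e{-\im uA_l}$ differ in norm by $\|(\e{\im uA_l}-\mathbf 1)\sigma^{1/2}\|_2\le|u|\sqrt\cE$. Hence, if $q$ is the outcome of a configuration measurement in $\sigma$, the laws of $q$ and $\varphi^l_uq$ differ by at most $|u|\sqrt\cE$ in total variation. Let $\Omega=\{|F|\ge b\}$. By hypothesis, the $m(r+1)$ events $\{\varphi^l_{kt}q\in\Omega\}$ cover the whole space. Therefore
\begin{equation}
1\le m(r+1)\big[\Pr(q\in\Omega)+rt\sqrt\cE\big]\le m(r+1)\Pr(q\in\Omega)+\tfrac12 ,
\end{equation}
and $\av{|F|^2}_\sigma\ge b^2\Pr(q\in\Omega)$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gram}]
By (A1), there are finitely many arrangements of terms around a link, so it suffices to treat one. For a real unit vector $u$, let $F_u=\sum_{i\in I_e}u_i\nabla_eh_i$. Then $u^\top\Gamma^eu=\av{|F_u|^2}$.

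The vector-valued function $F_u$ is analytic on the connected group $G^{N_e}$. By (A2) it is not identically zero, so it does not vanish on any open set. For every pair $(u,q)$ there is therefore a unit vector $Y$ in the Lie algebra of $G^{N_e}$ such that some derivative of $f(t)=F_u(\e{tY}q)$ at $t=0$, possibly of order zero, is nonzero. For fixed $Y$ and fixed order, this condition is open in $(u,q)$. By compactness, there are unit vectors $Y_1,\dots,Y_m$, an integer $r\ge1$, and $c_0>0$ such that for every $(u,q)$ one of the $Y_l$ gives
\begin{equation}
\max_{0\le j\le r}|f^{(j)}(0)|\ge c_0 .
\end{equation}
Let $T$ be the Taylor polynomial of this $f$ of degree $r$. For $t\le1$, equivalence of norms on polynomials of degree $r$ gives
\begin{equation}
\max_{0\le k\le r}|T(kt)|\ge c\max_{j\le r}t^j|f^{(j)}(0)|\ge c\,c_0t^r .
\end{equation}
Also $|f(kt)-T(kt)|\le Ct^{r+1}$, uniformly in $(u,q)$. For all $t$ below a constant, it follows that $\max_{l,k}|F_u(\e{ktY_l}q)|\ge ct^r$ for every $(u,q)$.

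The generator $A_l$ of $q\mapsto\e{tY_l}q$ satisfies $A_l^2\le2K_{N_e}$, because $Y_l$ can be completed to an orthonormal basis. Thus $\av{A_l^2}\le C\cE$. Lemma~\ref{lem:cover} with $t=c\,\cE^{-1/2}$ gives $\av{|F_u|^2}\ge c\,\cE^{-r}$.
\end{proof}

\section{Stability and proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The truncated observables}

Each $E_f^\alpha$ with $f\in N_e$ commutes with $\Pi_e$ and has norm at most $\sqrt{2\Lambda}$ on its range. Hence a differential operator $A$ of order $k$ on $G^{N_e}$, with smooth coefficients, satisfies $\|\Pi_eA\Pi_e\|\le C\Lambda^{k/2}$. The operator $O_i^e$ has order one, and a commutator with $K$ raises the order by at most one. Since $K$ commutes with $\Pi_e$ and $J\le\cE\le\sqrt\Lambda$, we obtain
\begin{equation}
\|\bar O^e_i\|,\ \|\mathsf M^e_{ij}\|\le C\Lambda^{1/2},\qquad
\|[K,\bar O_i^e]\|,\ \|\mathsf Y_i^e\|\le C\Lambda,\qquad
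\|[K,[K,\bar O_i^e]]\|\le C\Lambda^{3/2}.
\label{eq:norms}
\end{equation}

The Hamiltonian is a bounded perturbation of $K$ and has compact resolvent. A stationary state is therefore a mixture of eigenvectors. The operator $\bar O_i^e$ preserves the domain of $H$, so the bounded operator
\begin{equation}
\im[H,\bar O^e_i]=\mathsf Y_i^e-\sum_j\theta_j^*\mathsf M^e_{ij}
\label{eq:resid}
\end{equation}
has zero expectation in each eigenvector. This proves Eq.~\eqref{eq:exact}.

\begin{lemma}\label{lem:trunc}
If a state $\sigma$ has $\av{K_f}_\sigma\le\cE$ for all $f\in N_e$, then for all $i\in I_e$ and all $j$,
\begin{equation}
\big|\av{\mathsf M^e_{ij}}_\sigma-\av{\nabla_eh_i\cdot\nabla_eh_j}_\sigma\big|\le C\cE\Lambda^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $O=O_i^e$, $\Pi=\Pi_e$, $\Pi^\perp=\mathbf 1-\Pi$, and $\|\psi\|_+=\|(\mathbf 1+K_{N_e})^{1/2}\psi\|$. We have
\begin{equation}
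\|O\psi\|\le C\|\psi\|_+,\qquad \|h_j\psi\|_+\le C\|\psi\|_+,\qquad \|\Pi^\perp\psi\|\le\Lambda^{-1/2}\|\psi\|_+ .
\end{equation}
Since $O-\Pi O\Pi=\Pi^\perp O+\Pi O\Pi^\perp$,
\begin{equation}
|\av{\psi',(O-\Pi O\Pi)\psi}|\le\|\Pi^\perp\psi'\|\,\|O\psi\|+\|O\Pi\psi'\|\,\|\Pi^\perp\psi\|\le C\Lambda^{-1/2}\|\psi'\|_+\|\psi\|_+ .
\end{equation}
Take $\psi'=h_j\psi$, use Eq.~\eqref{eq:carre}, and average over the eigenvectors $\psi$ of $\sigma$.
\end{proof}

\subsection{The linear system}

The next lemma allows the estimates to be close to the expectations in any state of bounded energy. This freedom is needed for Theorem~\ref{thm:one}.

\begin{lemma}\label{lem:stab}
For a large enough constant $C_0$ and a small enough constant $c_1$, the following holds. Suppose that for each $e$ there is a state $\sigma_e$ with $\av{K_f}_{\sigma_e}\le\cE$ for all $f\in N_e$, such that $|\hat M^e_{ij}-\av{\mathsf M^e_{ij}}_{\sigma_e}|\le c_1\cE^{-r}$ for all $i,j$. Then $\|B\|_{\infty\to\infty}\le1/2$, and
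\begin{equation}
\|(\mathbf 1+B)^{-1}z-\theta^*\|_\infty\le C\cE^r\max_e\|\hat y^e-\hat M^e\theta^*\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:trunc}, every entry of $\hat M^e$ is within $(c_1+CC_0^{-1/2})\cE^{-r}$ of the corresponding entry of the Gram matrix of $\sigma_e$. The matrix $\hat M^e$ has a bounded number of rows and of nonzero columns. By Proposition~\ref{prop:gram}, its block on $I_e\times I_e$ has an inverse of norm at most $C\cE^r$, once $c_1$ and $C_0^{-1}$ are small. The Gram matrix vanishes in the remaining columns. Each row of $B$ thus has $\ell_1$ norm at most $C(c_1+C_0^{-1/2})\le1/2$.

The $i$th entry of $z-(\mathbf 1+B)\theta^*$ is an entry of the inverse block applied to $\hat y^e-\hat M^e\theta^*$. Since $\|(\mathbf 1+B)^{-1}\|_{\infty\to\infty}\le2$, the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are $O(n)$ nonzero observables in Eq.~\eqref{eq:obs}, and the support of each overlaps a bounded number of others. Split them into a bounded number of classes with disjoint supports. One class can be measured on one copy. By Eq.~\eqref{eq:norms}, Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all empirical means satisfy
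\begin{equation}
|\hat M^e_{ij}-\av{\mathsf M^e_{ij}}_\rho|\le C\Lambda^{1/2}t,\qquad
|\hat y_i^e-\av{\mathsf Y_i^e}_\rho|\le C\Lambda t,\qquad t=\sqrt{\log(n/\delta)/N}.
\end{equation}
For the stated $N$, we have $t\le c\,\epsilon\,\cE^{-3r-2}$ with $c$ as small as we wish. Lemma~\ref{lem:stab} then applies with $\sigma_e=\rho$. By Eq.~\eqref{eq:exact}, the residual is at most $C(\Lambda+J\Lambda^{1/2})t\le C\Lambda t$. The exact solution of the linear system is therefore within $C\cE^{3r+2}t\le\epsilon/2$ of $\theta^*$. The iteration contracts by a factor $1/2$, so it comes within $\epsilon/2$ of that solution after $O(\log(2J/\epsilon))$ sweeps, each of cost $O(n)$.
\end{proof}

\section{Electric energy of physical Gibbs states}\label{app:energy}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
It suffices to treat finite $\beta$, since $\rho_\beta\to\rho_\infty$ in trace norm and $\av{K_e}$ is lower semicontinuous. For gauge-invariant $A$, write $Z(A)=\Tr(P_{\rm ph}\e{-\beta A})$. We use two consequences of the Gibbs variational principle on the physical subspace:
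\begin{equation}
\beta\av{A}_{\rho_\beta}\le\log Z(H-A)-\log Z(H),\qquad
|\log Z(A+W)-\log Z(A)|\le\beta\|W\| .
\label{eq:pb}
\end{equation}

(a) Let $W=\sum_{i\in I_e}\theta_i^*h_i$, so that $\|W\|\le CJ$. The operator $H'=H-K_e-W$ acts only on the other links, whose configuration we call $U'$. Taking $A=K_e/2$ in the first inequality and removing $W$ with the second gives
\begin{equation}
\tfrac12\beta\av{K_e}\le2\beta\|W\|+\log\frac{Z(H'+K_e/2)}{Z(H'+K_e)} .
\end{equation}
Let $p_t$ be the kernel of $\e{-tK_e}$. Since $P_{\rm ph}$ is the Haar average over $\mathcal G$,
\begin{equation}
Z(H'+\lambda K_e)=\int_{\mathcal G}dg\int dU\;\e{-\beta H'}\big((gU)',U'\big)\;p_{\lambda\beta}\big((gU)_e,U_e\big).
\end{equation}
The kernel of $\e{-\beta H'}$ is nonnegative by the Feynman--Kac formula. On a compact manifold of dimension $D$ with nonnegative Ricci curvature, the Li--Yau inequality~\cite{ly} gives $p_s(x,y)\le(t/s)^{D/2}p_t(x,y)$ for $s\le t$. A bi-invariant metric has nonnegative Ricci curvature, so $p_{\beta/2}\le2^{\dim G/2}p_\beta$. The ratio of partition functions is thus at most $2^{\dim G/2}$. Since $\beta,J\ge1$, we get $\av{K_e}\le CJ$.

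(b) Take $A=K/2$ and $W=H-K$ in Eq.~\eqref{eq:pb}, with $\|W\|\le CJn$. Then
\begin{equation}
\tfrac12\beta\av{K}\le C\beta Jn+\log Z(K/2)-\log Z(K).
\end{equation}
By hypothesis $Z(K)\ge1$. Dropping $P_{\rm ph}$ gives $Z(K/2)\le\e{Cn}$ for $\beta\ge1$. Hence $\av K\le CJn$, and translation invariance gives $\av{K_e}\le CJ$.
\end{proof}

\section{Learning from one copy}\label{app:one}

This appendix proves Theorem~\ref{thm:one}. We run the algorithm with the energy bound $\cE'=C_1\cE$, where $C_1$ is a large constant. We may assume that $v\ge C_2\cE^{4r+2}$ for a large constant $C_2$. Otherwise the claimed error exceeds $J$, and the output $\hat\theta=0$ suffices.

\subsection{Measurements}

The observables in Eq.~\eqref{eq:obs} for the links of one unit cell form a list of bounded length $w$. They are supported in a box of bounded size. Choose $R\ge cv$ disjoint translates of this box inside the given cube. In each box, independently, measure one observable chosen uniformly from the list. Record $w$ times the outcome for that observable and zero for the others. Let $\hat M^e_{ij}$ and $\hat y^e_i$ be the averages of the records over the boxes. We use these same estimates for every translate of $e$.

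\subsection{Conditioning}

Order the boxes as $x=1,\dots,R$. Let $\sigma_x$ be the state of the links in box $x$, conditioned on all earlier choices and outcomes and translated to a reference box. Put $\bar\sigma=R^{-1}\sum_x\sigma_x$. The record of $\mathsf M^e_{ij}$ in box $x$ has conditional mean $\av{\mathsf M^e_{ij}}_{\sigma_x}$ and size at most $C\Lambda^{1/2}$. Martingale increments are orthogonal, so
\begin{equation}
\mathbb E\,\big|\hat M^e_{ij}-\av{\mathsf M^e_{ij}}_{\bar\sigma}\big|^2\le C\Lambda/R .
\end{equation}
The mean of $\sigma_x$ is a marginal of $\rho_\beta$. Hence $\mathbb E\av{K_f}_{\bar\sigma}\le\cE$ for each link $f$ of the box. By Markov's inequality, with probability at least $0.995$ we have both $\av{K_f}_{\bar\sigma}\le\cE'$ for all these links and $|\hat M^e_{ij}-\av{\mathsf M^e_{ij}}_{\bar\sigma}|\le c_1\cE'^{-r}$ for all entries. On this event Lemma~\ref{lem:stab} applies, with $\sigma_e$ a translate of $\bar\sigma$.

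\subsection{The residual}

Fix $e$ and $i$. Let $\bar O_x$ be the translate of $\bar O_i^e$ to box $x$, and let $D_x=\im[H,\bar O_x]$. Put $O=\sum_x\bar O_x$ and $D=\sum_xD_x$. The residual $\hat y_i^e-(\hat M^e\theta^*)_i$ equals $R^{-1}\sum_x\xi_x$, where $\xi_x$ is the contribution of box $x$ and $|\xi_x|\le C\Lambda$. By Eq.~\eqref{eq:resid}, $\mathbb E\,\xi_x\xi_{x'}=\av{D_xD_{x'}}$ for $x\ne x'$. Since $\|D_x\|\le C\Lambda$,
\begin{equation}
\mathbb E\,\big|\hat y_i^e-(\hat M^e\theta^*)_i\big|^2\le R^{-2}\av{D^2}+C\Lambda^2/R .
\label{eq:res2}
\end{equation}

We bound $\av{D^2}$ by double commutators, as in Ref.~\cite{dls}. Take an eigenbasis of $H$ on the physical subspace, with energies $\varepsilon_\mu$ and Gibbs weights $p_\mu$, and write $\omega=\varepsilon_\nu-\varepsilon_\mu$. The operator $O$ preserves this subspace. Define
\begin{equation}
m_k=\tfrac12\sum_{\mu,\nu}|p_\mu-p_\nu|\,|\omega|^k\,|O_{\mu\nu}|^2 .
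\end{equation}
Since $(p_\mu-p_\nu)\omega\ge0$, we have $m_1=\frac12\av{[O,[H,O]]}$ and $m_3=\frac12\av{[D,[H,D]]}$. For $\omega\ne0$,
\begin{equation}
p_\mu+p_\nu=|p_\mu-p_\nu|\coth(\beta|\omega|/2)\le|p_\mu-p_\nu|\Big(1+\frac{2}{\beta|\omega|}\Big),
\end{equation}
which also holds at $\beta=\infty$. By the Cauchy--Schwarz inequality and $\beta\ge1$,
\begin{equation}
\av{D^2}=\tfrac12\sum_{\mu,\nu}(p_\mu+p_\nu)\,\omega^2|O_{\mu\nu}|^2\le\sqrt{m_1m_3}+2m_1 .
\end{equation}

Only $O(R)$ pairs of boxes contribute to each double commutator. Equation~\eqref{eq:norms} gives $m_1\le CR\Lambda^{3/2}$. For $m_3$, write $\|A\|_\rho=\av{A^\dagger A}^{1/2}$. We claim that $\|[H,D_x]\|_\rho\le C\Lambda^{3/2}$. Let $W$ be the sum of the potential and matter terms that meet the support of $\bar O_x$. Then
\begin{equation}
[H,D_x]=[H-K,D_x]+\im[K,[K,\bar O_x]]+\im[W,[K,\bar O_x]]+\im[[K,W],\bar O_x].
\end{equation}
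The first three terms have operator norm at most $C\Lambda^{3/2}$, by Eq.~\eqref{eq:norms} and $J\le\Lambda^{1/2}$. In the last term, $[K,W]$ is a first-order operator with coefficients of size $O(J)$. Thus $\|[K,W]\psi\|\le CJ\|(\mathbf 1+K_S)^{1/2}\psi\|$ for a bounded set $S$ of links that contains the support of $\bar O_x$. On that support the energy of $\bar O_x\psi$ is at most $\Lambda$, and the other $K_f$ commute with $\bar O_x$. Hence
\begin{equation}
\|(\mathbf 1+K_S)^{1/2}\bar O_x\psi\|\le\|\bar O_x\|\,\|(\mathbf 1+\Lambda+K_S)^{1/2}\psi\| .
\end{equation}
The last term therefore has $\rho$-norm at most $CJ\Lambda$, which proves the claim. The claim also justifies the rearrangement in the formula for $m_3$, and it gives $m_3\le CR\Lambda^{5/2}$.

It follows that $\av{D^2}\le CR\Lambda^2$. By Eq.~\eqref{eq:res2} and Markov's inequality, with probability at least $0.995$ all residuals are at most $C\Lambda R^{-1/2}$. Lemma~\ref{lem:stab} gives the error $C\cE^r\Lambda R^{-1/2}\le C\cE^{3r+2}v^{-1/2}$. \qed

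\section{Finite groups}\label{app:finite}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Write $U\sim U'$ if the two configurations differ only at $e$. The operator $\mathsf M_{ij}^e=[h_j,[K_e,h_i]]$ has matrix elements $|G|^{-1}(h_i(U)-h_i(U'))(h_j(U)-h_j(U'))$ for $U\sim U'$, and no others. It vanishes for $j\notin I_e$, so $B=0$. For a real unit vector $u$ and $W=\sum_{i\in I_e}u_ih_i$,
\begin{equation}
u^\top\av{\mathsf M^e}u=|G|^{-1}\sum_{U\sim U'}\rho_\beta(U,U')\,\big(W(U)-W(U')\big)^2 .
\label{eq:finiteGram}
\end{equation}
All entries of $\rho_\beta$ are nonnegative.

We claim that changing one link $f$ in either argument of $\rho_\beta(U,U')$ changes its value by a factor of at most $CJ$. Let $\tau=1/J\le\beta$. Let $H'$ be $H$ with $K_f$ and the terms containing $f$ removed. Those terms are diagonal and have norm at most $CJ$, so the Trotter formula gives, entry by entry,
\begin{equation}
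\e{-C}\,\e{-\tau H'}\otimes\e{-\tau K_f}\le\e{-\tau H}\le\e{C}\,\e{-\tau H'}\otimes\e{-\tau K_f}.
\end{equation}
The entries of $\e{-\tau K_f}=\e{-\tau}\mathbf 1+(1-\e{-\tau})\mathsf A_f$ lie between $c\tau$ and $1$. Two rows of $\e{-\tau H}$ whose labels differ only at $f$ are therefore comparable within a factor $CJ$. Multiplying on the right by the nonnegative matrix $\e{-(\beta-\tau)H}P_{\rm ph}$ preserves this property. The claim follows by symmetry of $\rho_\beta$, and by taking a limit for $\beta=\infty$.

By (A2) and compactness of the unit sphere, there are configurations $\xi\sim\xi'$ on $N_e$ with $|W(\xi)-W(\xi')|\ge c$. For every configuration $\zeta$ outside $N_e$ and every $\xi''$ on $N_e$, the claim gives
\begin{equation}
\rho_\beta(\xi\zeta,\xi'\zeta)\ge(CJ)^{-2|N_e|}\rho_\beta(\xi''\zeta,\xi''\zeta).
\end{equation}
Averaging over $\xi''$ and summing over $\zeta$ shows that Eq.~\eqref{eq:finiteGram} is at least $cJ^{-2|N_e|}$. All observables now have norm $O(1)$. As in Appendix~\ref{app:main}, estimating them to accuracy $c\,\epsilon J^{-2|N_e|-1}$ and solving each local system gives the result.
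\end{proof}

\section{The $P(\phi)_2$ theory}\label{app:phi}

This appendix proves Theorem~\ref{thm:phi}. Constants depend on $d$ and $J$, and on other quantities only where indicated. They never depend on $a$, $L$ or $\beta$. The first three subsections use standard methods of constructive field theory~\cite{simon,grs,fils}. We give the details because we need bounds at a sharp time that are uniform in all three parameters. We prove these upper bounds for finite $\beta$. They pass to $\beta=\infty$ by Fatou's lemma.

\subsection{Gaussian estimates}

Let $\mu_0$ be the centered Gaussian measure on $\beta$-periodic paths $\phi(t,x)$ with Cameron--Martin norm
\begin{equation}
\|u\|_{\rm CM}^2=\int_0^\beta dt\int\big[\dot u^2+(\nabla_au)^2+u^2\big].
\end{equation}
Its equal-time covariance $\mathcal C$ has Fourier coefficients
\begin{equation}
\hat{\mathcal C}(k)=\frac{\coth(\beta\omega_k/2)}{2\omega_k}\le\frac{C}{1+|k|},\qquad \omega_k^2=1+\frac4{a^2}\sin^2\frac{ka}2,\qquad k\in\frac{2\pi}{L}\mathbb Z\cap\Big(-\frac\pi a,\frac\pi a\Big].
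\end{equation}
The variance of $\phi(t,x)$ is $(2\pi)^{-1}\log(1/a)+O(1)$. In this appendix, Wick powers of $\phi$ and of $\phi_s$ are taken with their exact variances under $\mu_0$. This changes the lower coefficients of the interaction in Eq.~\eqref{eq:phi} by bounded amounts and leaves the leading one fixed. We drop the constant term. Let $\mathcal V$ be the resulting interaction, integrated over $[0,\beta]$. By the Feynman--Kac formula, the law of the field in the Gibbs state is the time-zero marginal of $\mu\propto\e{-\mathcal V}\mu_0$.

For $0<s\le1/4$ we have $|\hat\eta_s|\le1$, $|1-\hat\eta_s(k)|\le\min(2,s|k|)$, and $\int\eta_s^2\le C/s$. Splitting the Fourier sum at $|k|=1/s$ shows that $\phi_s(t,x)$ has variance at most $C\log(1/s)$. Put $\mathcal C_1=\eta_s*\mathcal C$ and $\mathcal C_2=\eta_s*\eta_s*\mathcal C$. By the Hausdorff--Young inequality, $\mathcal C$, $\mathcal C_1$ and $\mathcal C_2$ are bounded in $L^d(dx)$, and they differ there by at most $Cs^{1/d}$. For $j\le d$ and a function $|w|\le1$ supported in $[0,1]$, H\"older's inequality gives, at any fixed time,
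\begin{equation}
\Big\|\int w\,(\wick{\phi^j}-\wick{\phi_s^j})\Big\|_{L^2(\mu_0)}^2
=j!\iint w(x)w(y)\,\big(\mathcal C^j-2\mathcal C_1^j+\mathcal C_2^j\big)(x-y)\le Cs^{1/d}.
\label{eq:wickdiff}
\end{equation}
In the same way, $\int w\wick{\phi^j}$ is bounded in $L^2(\mu_0)$. For a polynomial $X$ of degree at most $d$ in Gaussian variables, hypercontractivity~\cite{simon} gives $\|X\|_m\le m^{d/2}\|X\|_2$ for $m\ge2$.

Let $\tau=\beta/(2\lceil\beta/2\rceil)\in[1/2,1]$, and let $Q=[0,\tau]\times[0,1]$. Let $w_0$ equal $1$ in $(0,1)$, $1/2$ at the two endpoints, and zero elsewhere. Consider any real expression
\begin{equation}
\mathcal W=\int_0^\tau dt\int w_0\Big[\frac{\theta_d^*}{d}\wick{\phi^d}+\sum_{j<d}v_j(t,x)\wick{\phi^j}\Big],\qquad|v_j|\le A .
\label{eq:Wform}
\end{equation}
Nelson's argument shows that
\begin{equation}
\|\e{-\mathcal W}\|_{L^m(\mu_0)}\le C_{m,A}\qquad\text{for every }m<\infty .
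\label{eq:nelson}
\end{equation}
Indeed, let $\mathcal W_s$ be the same expression with $\phi_s$ in place of $\phi$. Then $\mathcal W_s\ge-C_A\log^{d/2}(1/s)$ pointwise, and $\|\mathcal W-\mathcal W_s\|_k\le C_Ak^{d/2}s^{1/(2d)}$ for $k\ge2$. For small $s$, Markov's inequality with $k=c_As^{-1/d^2}$ gives
\begin{equation}
\mu_0\big(\mathcal W<-1-C_A\log^{d/2}(1/s)\big)\le\exp(-c_As^{-1/d^2}).
\end{equation}
This tail bound implies Eq.~\eqref{eq:nelson}.

\subsection{Transfer to the interacting state}

Reflections in the lines $t\in\tau\mathbb Z$ and $x\in\mathbb Z$ tile the torus with $n_Q$ images $Q'$ of $Q$, an even number in each direction. For a function $F$ of the field in $Q$, let $F^{Q'}$ be its reflected copy. Let $\mathcal V_Q$ be the interaction in $Q$, with the weight $w_0$. It has the form of Eq.~\eqref{eq:Wform}, and its reflected copies sum to $\mathcal V$.

\begin{lemma}\label{lem:chess}
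There is an absolute constant $q\ge1$ such that every function $F\ge0$ of the field in $Q$ satisfies
\begin{equation}
\mu(F)\le\|F\e{-\mathcal V_Q}\|_{L^q(\mu_0)}\le C\|F\|_{L^{2q}(\mu_0)} .
\end{equation}
\end{lemma}

\begin{proof}
Given the field on a pair of opposite reflection lines, the two halves of the torus are independent under $\mu$, and their laws are mirror images. Thus $\mu$ is reflection positive. The chessboard estimate~\cite{fils} gives $\mu(F)^{n_Q}\le\mu(\prod_{Q'}F^{Q'})$. By Jensen's inequality $\mu_0(\e{-\mathcal V})\ge1$, so
\begin{equation}
\mu(F)^{n_Q}\le\mu_0\Big(\prod_{Q'}(F\e{-\mathcal V_Q})^{Q'}\Big).
\label{eq:chess}
\end{equation}

We use the following Gaussian H\"older inequality~\cite{cdp}, which is a form of the checkerboard estimate of Ref.~\cite{grs}. If centered jointly Gaussian vectors $X_1,\dots,X_k$ have a joint covariance at most $q$ times its block diagonal, then $\mathbb E\prod_lf_l(X_l)\le\prod_l\|f_l(X_l)\|_q$ for all $f_l\ge0$. It extends to countably many coordinates per block by martingale convergence and Fatou's lemma.

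To check its hypothesis, choose uniformly Lipschitz cutoffs $0\le\psi_{Q'}\le1$ that equal $1$ on $Q'$ and have bounded overlap. Then $\sum_{Q'}\|\psi_{Q'}u\|_{\rm CM}^2\le q\|u\|_{\rm CM}^2$ for an absolute constant $q$. Let $\lambda_{Q'}$ be linear functionals of the field in $Q'$. The standard deviation of a linear functional is its dual Cameron--Martin norm, and
\begin{equation}
\sum_{Q'}\lambda_{Q'}(u)=\sum_{Q'}\lambda_{Q'}(\psi_{Q'}u)\le\Big(q\sum_{Q'}\mathrm{Var}\,\lambda_{Q'}\Big)^{1/2}\|u\|_{\rm CM}.
\end{equation}
Hence $\mathrm{Var}\sum\lambda_{Q'}\le q\sum\mathrm{Var}\,\lambda_{Q'}$, as required. Applying the inequality to Eq.~\eqref{eq:chess} proves the first bound. The second follows from H\"older's inequality and Eq.~\eqref{eq:nelson}.
\end{proof}

Let $\tilde\Phi_j=\int\chi\wick{\phi^{j-1}}$ and $\tilde g_j=\int\chi\wick{\phi_s^{j-1}}$, with the Wick convention of this appendix. Lemma~\ref{lem:chess}, Eq.~\eqref{eq:wickdiff} and hypercontractivity give
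\begin{equation}
\av{\tilde\Phi_j^{2m}}\le C_m,\qquad\av{(\tilde\Phi_j-\tilde g_j)^2}\le Cs^{1/d}.
\label{eq:moments}
\end{equation}
They also bound every moment of $\phi(f)$, for $f$ bounded and supported in $[0,1]$.

\subsection{Moments of the momentum}

\begin{lemma}\label{lem:pi}
Let $f$ be real and vanish outside $(0,1)$, with $|f|\le A$ and $|\nabla_af|\le A$. Then $\av{\pi(f)^{2m}}\le C_{m,A}$.
\end{lemma}

\begin{proof}
For real $z$, the operator $\e{\im z\pi(f)}$ translates the field by $zf$. Thus $\Tr(\e{\im z\pi(f)}\e{-\beta H})$ is a Feynman--Kac integral over paths whose endpoints differ by $zf$. Write such a path as $\phi+z\zeta f$, where $\phi$ is periodic and $\zeta(t)=\max(1-t/\tau,0)$ on $[0,\beta]$. The Cameron--Martin formula gives $\av{\e{\im z\pi(f)}}=\mu(F_z)$, with
\begin{equation}
F_z=\exp\Big[-z\lambda(\phi)-\tfrac12z^2\|\zeta f\|_{\rm CM}^2-\mathcal V_Q(\phi+z\zeta f)+\mathcal V_Q(\phi)\Big].
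\end{equation}
Here the norm is the same integral over $[0,\beta]$ as before, and
\begin{equation}
\lambda(\phi)=\frac1\tau\int f\,[\phi(0,\cdot)-\phi(\tau,\cdot)]+\int_0^\tau dt\,\zeta\int(\nabla_af\,\nabla_a\phi+f\phi).
\end{equation}
The variance of $\lambda$ under $\mu_0$ is at most $\|\zeta f\|_{\rm CM}^2\le C_A$, and $F_z$ depends only on the field in $Q$.

Now let $z$ be complex with $|z|\le2$. By the binomial formula for Wick powers, $\mathrm{Re}\,\mathcal V_Q(\phi+z\zeta f)$ has the form of Eq.~\eqref{eq:Wform}, with coefficients bounded in terms of $A$. The first bound of Lemma~\ref{lem:chess}, H\"older's inequality and Eq.~\eqref{eq:nelson} give $\mu(|F_z|)\le C_A$. By the theorems of Fubini and Morera, the characteristic function of $\pi(f)$ extends to an analytic function bounded by $C_A$ on $|z|<2$. Cauchy's estimate bounds its derivatives at zero.
\end{proof}

\subsection{The estimator}

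\textbf{The equation.} For fixed $a$ and $L$, the eigenfunctions of $H$ are Schwartz functions. We have
\begin{equation}
\im[H,\pi(\chi)]=-\phi((1-\Delta_a)\chi)-\sum_k\theta_k^*\Phi_k,\qquad
\im[H,g_j]=\frac{j-1}2\int\chi\,\{\pi_s,\phi_s^{j-2}\},
\end{equation}
with $\Phi_k$ and $g_j$ as in Sec.~\ref{sec:phi}. The commutator of $H$ with $\frac12\{\pi(\chi),g_j\}$ has zero expectation in each eigenstate. Summing with the Gibbs weights gives Eq.~\eqref{eq:phieq}. The sum converges absolutely by the moment bounds below.

\textbf{Conditioning.} For $u\in\mathbb R^d$, put $F_k=\sum_{j\le k}u_j\tilde\Phi_j$. For every field $\phi$, the function $t\mapsto F_k(\phi+t\chi)$ is a polynomial of degree at most $k-1$. Its coefficient of $t^{k-1}$ is $u_k\int\chi^k$, and $\int\chi^k\ge c$ for small $a$. Taking the finite difference of order $k-1$ gives
\begin{equation}
\max_{0\le l\le d}|F_k(\phi+lt\chi)|\ge c\,|u_k|\,t^{k-1}.
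\end{equation}
By Lemma~\ref{lem:pi}, $\av{\pi(\chi)^2}\le C$. Lemma~\ref{lem:cover}, with a small constant $t$, therefore gives $|u_k|\le C\av{F_k^2}^{1/2}$. By Eq.~\eqref{eq:moments},
\begin{equation}
\av{F_{k-1}^2}^{1/2}\le\av{F_k^2}^{1/2}+C|u_k|\le C\av{F_k^2}^{1/2}.
\end{equation}
Descending from $k=d$, we obtain $|u|^2\le C\av{F_d^2}$. Thus the matrix $\av{\tilde\Phi_j\tilde\Phi_k}$ is bounded below by a positive constant.

By Eq.~\eqref{eq:moments}, the matrix $\av{\tilde g_j\tilde\Phi_k}$ differs from it by $O(s^{1/(2d)})$. Fix $s$ to be a small enough constant, and take $a_0\le s$. Then this matrix has a bounded inverse. We have $\tilde g=T_1g$ and $\tilde\Phi=T_2\Phi$, where $T_1$ and $T_2$ are triangular matrices with unit diagonal and bounded entries. Hence the matrix $\av{g_j\Phi_k}$ in Eq.~\eqref{eq:phieq} also has a bounded inverse.

\textbf{Noise.} The quantities $g_j\Phi_k$ and $g_j\phi((1-\Delta_a)\chi)$ are functions of the field in $[0,1]$. Their variances are bounded, by Eq.~\eqref{eq:moments} and the sentence after it.

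The operator $\frac14\{\pi(\chi),\{\pi_s(x),\phi_s(x)^{j-2}\}\}$ is the Weyl-ordered product of its $j$ linear factors. By polarization, it is a fixed linear combination of powers $(A_1+A_2)^j$. Here $A_1=\alpha_1\phi_s(x)$ and $A_2=\alpha_2\pi_s(x)+\alpha_3\pi(\chi)$, with fixed real coefficients. Each $A_1+A_2$ is a self-adjoint quadrature supported in $[0,1]$. All moments of $A_1$ and of $A_2$ are bounded, and $[A_1,A_2]$ is a bounded scalar.

It follows by induction on $m$ that every product of $m$ factors $A_1,A_2$ has bounded $\rho$-norm. Indeed, put $b_l=\|A_1^lA_2^{m-l}\|_\rho^2$. Moving one factor $A_2$ through $A_1^{2l}$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}
b_l\le\tfrac12(b_{l-1}+b_{l+1})+C\qquad(0<l<m),
\end{equation}
where the induction hypothesis bounds the commutator term. This computation can be done on finite sums of eigenstates first. Hence $b_l\le\max(b_0,b_m)+C$, and other orderings differ by shorter products. In particular, $(A_1+A_2)^j$ has bounded variance. Drawing $x$ with probability proportional to $\chi(x)$ and measuring these quadratures on separate copies gives an unbiased estimator, of bounded variance, for the remaining term of Eq.~\eqref{eq:phieq}.

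The median-of-means estimator now gives all $O(d^2)$ coefficients of Eq.~\eqref{eq:phieq} to accuracy $c\,\epsilon$, with probability at least $1-\delta$, from $C\epsilon^{-2}\log(1/\delta)$ copies. The matrix has a bounded inverse and $\theta^*$ is bounded, so the solution of the estimated system is within $\epsilon$ of $\theta^*$. \qed

\section{Lower bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For the first part, give each of the $m$ disjoint terms the coefficient $0$ or $3\epsilon$, independently and uniformly. Set all other coefficients to zero. The ground state is unique and positive, so it is gauge invariant. It is a tensor product over the supports $S_i$ and the remaining links.

Since $K_{S_i}$ has a spectral gap, the two possible factors on $S_i$ have overlap at least $1-C\epsilon^2$. For $N$ copies their squared overlap is $\alpha_i\ge\e{-C\epsilon^2N}$. The least error probability in distinguishing them is $\frac12(1-\sqrt{1-\alpha_i})\ge\alpha_i/4$. The optimal guessing probability is multiplicative over independent ensembles~\cite{krs}. An estimate of accuracy $\epsilon$ identifies all $m$ coefficients, so
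\begin{equation}
\tfrac23\le\big(1-\tfrac14\e{-C\epsilon^2N}\big)^m .
\end{equation}
For $m\ge C$ this requires $N\ge c\,\epsilon^{-2}\log m$.

For the second part, the constant function is physical and has zero energy. For $\beta\ge1$, both physical partition functions are at most $(\Tr\e{-\beta K_e})^n\le(1+C\e{-\gamma\beta})^n$. Each Gibbs state therefore gives weight at least $1-Cn\e{-\gamma\beta}$ to this same eigenvector. The trace distance between $N$ copies of the two states is at most $CNn\e{-\gamma\beta}$, which proves the claim.
\end{proof}

\end{document}
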